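# Sequential design matches the best design and the best dyadic tree model for bounded signals, up to an optimal logarithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Active Learning, Optimal Designs, Tree Approximation, Oracle Inequalities, Stochastic Algorithms. MSC 62L05, 62K05, 62G08.

## Abstract

A bounded signal on the unit cube is recovered from $n$ noisy evaluations at chosen points, and replicates carry fresh noise. An oracle who knows the signal selects both a partition into dyadic cubes and a design, so as to minimize the integrated mean square error of piecewise polynomial least squares. We construct a sequential algorithm whose error is at most $C\log n$ times that of this oracle, with no regularity assumption on the signal. The algorithm uses the noise level and a bound on the signal, and $C$ depends only on their ratio, the dimension and the degree. For Gaussian noise the factor $\log n$ is optimal, whereas non-sequential designs lose at least a factor of order $\sqrt n$. The same algorithm attains, up to logarithms, the sequential minimax rate for piecewise smooth signals whose singular set satisfies only a box-counting bound.

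## 1 Introduction

We estimate an unknown signal $\eta$ on $E=[0,1)^d$ from evaluations

$$f(x_t)=\eta(x_t)+\sigma\zeta_t,\qquad t=1,\dots,n,\tag{1}$$

where $\zeta_t$ is a noise and each $x_t$ may depend on the earlier evaluations. The experimenter must choose a design $\mathbf x=(x_1,\dots,x_n)$ and a set $I$ of functions in a multi-resolution basis. A good design depends on the model, and a good model can only be found from the data produced by the design.

Cohen, Déjean and Gadat [CDG12] proposed to minimize the integrated mean square error $J(\mathbf x,I)$ in both arguments, by alternating an optimal design step with a stochastic model selection step. They proved consistency for a fixed model and left the coupled scheme without a convergence proof. Their approach raises a more basic question: can any procedure that does not know $\eta$ come close to $\min_{\mathbf x,I}J(\mathbf x,I)$?

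When the design is imposed, the corresponding question is well understood. Wavelet thresholding [DJ94] and dyadic CART [D97] match the best model up to a factor $\log n$, and [BCDDT05] studies adaptive partitions under random designs. Conversely, sampling can be optimized for a partition drawn independently of the responses [GTZ18], or asymptotically for a smooth signal [PMN21].

Sequential designs are known to improve rates under structural assumptions. Regular fault lines are treated in [K99, HM03]. For piecewise constant signals with a boundary of box-counting dimension $d-1$, Castro, Willett and Nowak [CWN05] prove the lower bound $n^{-1/(d-1)}$. Their upper bounds have exponent $1/(d-1+1/d)$ for two stages and approach $1/(d-1)$ with more stages, but they require a "cusp-free" boundary. For a local uniform loss, Bull [B13] improves the rates on "detectable" signals. Both conditions ensure that fine features leave a trace at coarse resolutions.

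We show that for the integrated squared loss no such condition is needed. Let $b(P)$ be the squared distance from $\eta$ to the piecewise polynomials of a fixed degree on a partition $P$ into dyadic cubes. Given a bound $B$, our algorithm satisfies, for every measurable $\eta$ with $|\eta|\le B$ and every $n\ge4$,

$$\mathbb E\|\hat\eta_n-\eta\|^2\le C\inf_P\Big\{b(P)+(\sigma^2+B^2)\frac{\log n}{n}\Big(\sum_{Q\in P}|Q|^{1/2}\Big)^2\Big\}.\tag{2}$$

Here $|Q|$ is the volume of $Q$. In the classical inequalities, the squared sum is replaced by the number of cells. The squared sum is never larger and can be smaller by a power of $n$. It governs the variance of the best design for $P$, so (2) answers the question above for tree models.

For Gaussian noise we also prove that the logarithm is necessary, and that neither sequential sampling nor the tree structure can be given up. Finally, (2) reaches the lower bound of [CWN05], up to logarithms, on their whole class.

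Section 2 sets up the problem and the algorithm. Sections 3 and 4 describe its two steps, and Section 5 gives the main theorems. The proofs are in the appendix.

## 2 Model

### 2.1 Observations and tree models

A *sequential procedure* chooses each $x_t$ from the past evaluations and auxiliary random draws, and then returns an estimator. It is *non-sequential* if its design, possibly random, does not use the evaluations. We use two assumptions.

**(A)** The signal is measurable and $|\eta|\le B$. Conditionally on everything up to the choice of $x_t$, the noise $\zeta_t$ has mean zero and variance at most one. The numbers $B,\sigma>0$ are known.

**(G)** In addition, the $\zeta_t$ are independent standard Gaussian variables, independent of the auxiliary draws.

In particular, a repeated evaluation carries a fresh error. Assumption (A) allows heteroscedastic and heavy-tailed noise. We put $v=\sigma^2+B^2$ and write $\|\cdot\|$ for the norm of $L^2(E)$.

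A dyadic cube of level $j$ has side $2^{-j}$. To *split* it is to replace it by its $2^d$ children. A *dyadic partition* is obtained from $\{E\}$ by finitely many splits.

Fix a degree $k\ge0$, and let $p$ be the dimension of the space $\Pi$ of polynomials of total degree at most $k$. The model $V_P$ consists of the functions that agree with an element of $\Pi$ on each cell of $P$. For $d=1$ and $k=0$, these models are spanned by the constant and a set of Haar functions closed under taking parents. Define

$$e(Q)=\min_{\pi\in\Pi}\int_Q(\eta-\pi)^2,\qquad b(P)=\sum_{Q\in P}e(Q),\qquad W(P)=\sum_{Q\in P}|Q|^{1/2}.$$

We have $1\le W(P)^2\le\#P$. Restricting the best polynomial on $Q$ to disjoint subcubes $Q_i$ gives

$$\sum_i e(Q_i)\le e(Q).\tag{3}$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $k$.

### 2.2 Integrated mean square error of the oracle

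Assume (G). For a design $\mathbf x$ of size $n$ with a non-singular information matrix, let $\hat\eta_{\mathbf x,P}$ be the least squares estimator in $V_P$. The criterion of [CDG12] and its optimal value over these models are

$$J(\mathbf x,P)=\mathbb E\|\hat\eta_{\mathbf x,P}-\eta\|^2,\qquad J_n^\star(\eta)=\inf_{\mathbf x,P}J(\mathbf x,P).$$

Both the design and the partition of this oracle may depend on $\eta$.

### 2.3 The adaptive algorithm

Start from $P_1=\{E\}$ and put $L_i=\lceil2\log_2(i+1)\rceil$. Step $i\ge1$ has two parts.

- $\diamond\mathcal{OD}\diamond$ Draw a cell $Q\in P_i$ with probability $|Q|^{1/2}/W(P_i)$.
- $\diamond\mathcal{MS}\diamond$ Run the probe of Section 4 on $Q$ with parameter $L_i$. If it answers "split", obtain $P_{i+1}$ by splitting $Q$. Otherwise set $P_{i+1}=P_i$.

Each evaluation requested by the probe is immediately followed by one *fitting* evaluation, at a point drawn from the density $\xi_{P_i}$ defined below. Probes thus occupy the odd times and fitting evaluations the even times. The designs are nested, and the final sample size need not be known.

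## 3 Choice of the design ($\diamond\mathcal{OD}\diamond$ step)

### 3.1 The best design for a given tree

The weights $|Q|^{1/2}$ come from the following elementary fact.

**Proposition 1** *Assume (G).*

*(i) For every design of size $n$, $J(\mathbf x,P)\ge b(P)+\sigma^2W(P)^2/n$.*

*(ii) If $\eta\in V_P$ and $p\,\#P\le n/2$, some design satisfies $J(\mathbf x,P)\le C\sigma^2W(P)^2/n$.*

*(iii) Let $d=1$ and $k\ge1$. Let $I$ be a finite non-empty set of Schauder triangle functions closed under taking parents, and let $P$ be the partition cut at their peaks. Then least squares in the span of $I$ satisfies $J(\mathbf x,I)\ge b(P)+\sigma^2W(P)^2/(12n)$.*

Accordingly, we use the probability density

$$\xi_P(x)=\frac{1}{W(P)\,|Q|^{1/2}},\qquad x\in Q\in P.$$

Its cell masses form the $A$-optimal allocation between the cells.

### 3.2 The estimator

Let $P^{(t)}$ be the partition of the step containing the $t$-th probe evaluation. The next evaluation is made at a point $z_t$ drawn from $\xi_{P^{(t)}}$. Let $(\Lambda_{Q,m})_{m\le p}$ be an $L^2(E)$-orthonormal basis of $\{\pi\mathbf 1_Q:\pi\in\Pi\}$, with $\Lambda_{Q,1}=|Q|^{-1/2}\mathbf 1_Q$.

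After $n\ge4$ evaluations, put $N=\lfloor n/4\rfloor$ and

$$\hat\eta_n=\sum_{Q\in P^{(N)}}\sum_{m=1}^p\hat\beta_{Q,m}\Lambda_{Q,m},\qquad \hat\beta_{Q,m}=\frac1N\sum_{t=N+1}^{2N}\frac{f(z_t)\Lambda_{Q,m}(z_t)}{\xi_{P^{(t)}}(z_t)}.\tag{4}$$

## 4 Stochastic growth of the model ($\diamond\mathcal{MS}\diamond$ step)

A rule based on the coefficients of the next resolution misses signals whose energy lies much deeper in the tree. We instead split a cell with probability roughly proportional to its whole mean squared bias $e(Q)/|Q|$.

The probe that achieves this combines known devices: volume sampling [DWH22], a random truncation level [RG15], and a search over dyadic signal sizes, as in Levin's work investment strategy [G14] and the most biased coin problem [JHR16].

### 4.1 A contrast that measures the local bias

Let $\psi_1,\dots,\psi_p$ be a basis of $\Pi$ that is orthonormal for the uniform probability on $Q$. For $u=(u_0,\dots,u_p)\in Q^{p+1}$, define the cofactor vector $w(u)$ by

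$$\det\big[g(u_i),\psi_1(u_i),\dots,\psi_p(u_i)\big]_{0\le i\le p}=\sum_{i=0}^pw_i(u)g(u_i)\quad\text{for all }g.$$

Draw $u$ with density $|w(u)|^2/(p+1)!$ with respect to the uniform probability on $Q^{p+1}$. Put $\bar v=(p+1)v$ and

$$\theta=\frac{1}{\sqrt{\bar v}\,|w(u)|}\sum_{i=0}^pw_i(u)\eta(u_i).$$

A *reading* is the same expression with fresh evaluations $f(u_i)$ in place of $\eta(u_i)$. We have $\theta^2\le1$. Each reading has conditional mean $\theta$ and conditional variance at most one.

### 4.2 The probe

Given $Q$ and an integer $L\ge1$, proceed as follows.

1. Draw $u$ once. Draw independently an integer $G\ge0$ with $\mathbb P(G\ge l)=2^{-l}$.
2. For $l=0,1,\dots,\min(G,L)$, run the following test.
   - Take successive batches of $2^{l+10}$ readings. A batch is *positive* if its mean exceeds $\frac34 2^{-l/2}$ in absolute value.
   - The test fails as soon as, after some batch, at most half of its batches are positive.
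   - The test passes if it has not failed after $L$ batches.
3. At the first test that passes, stop and answer "split". If none passes, answer "keep".
4. If fewer than $L$ evaluations were used, make arbitrary further evaluations to reach $L$.

**Proposition 2** *Assume (A). Conditionally on the past, the probability $q(Q)$ of a split and the number $T$ of evaluations used by the probe satisfy*

$$\frac13\Big(\frac{e(Q)}{\bar v|Q|}-2^{-L}\Big)\le q(Q)\le\frac{4e(Q)}{\bar v|Q|}+2^{-L},\qquad T\ge L,\qquad\mathbb ET\le CL.$$

### 4.3 Balance between bias and variance

A cell is drawn with probability proportional to $|Q|^{1/2}$. It is then split with probability of order $e(Q)/(v|Q|)$, and the split increases $W$ by a multiple of $|Q|^{1/2}$. The powers of $|Q|$ cancel, so $W^2$ grows at a speed proportional to the current bias. Splits made inside the cells of a competing partition are paid for by the bias of that partition. This leads to the next result.

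**Proposition 3** *Assume (A). For every dyadic partition $P$ and every $N\ge1$,*

$$\mathbb E\,b(P^{(N)})+\frac{vL_N}{N}\,\mathbb E\,W(P^{(N)})^2\le C\Big(b(P)+\frac{vL_N}{N}W(P)^2\Big).$$

This is a randomized, weighted analogue of the near-best tree approximation of Binev and DeVore [BD04], whose algorithm is given the local errors exactly.

## 5 Performance of the algorithm

### 5.1 The oracle inequality

**Theorem 1** *Under (A), for every $n\ge4$,*

$$\mathbb E\|\hat\eta_n-\eta\|^2\le C\inf_P\Big\{b(P)+v\,W(P)^2\,\frac{\log n}{n}\Big\}.$$

*Consequently, under (G),*

$$\mathbb E\|\hat\eta_n-\eta\|^2\le C\Big(1+\frac{B^2}{\sigma^2}\Big)\log n\;J_n^\star(\eta).$$

*For $d=1$ and $k\ge1$, the second bound remains true if the oracle may also use the Schauder models of Proposition 1(iii).*

In particular, the coupled algorithm is consistent for every signal bounded by $B$. If $\eta$ belongs to some unknown $V_P$, its risk is $O(\log n/n)$.

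### 5.2 Lower bounds

**Theorem 2** *Assume (G), and let $n$ be large enough in terms of $d$, $k$ and $B/\sigma$. For every sequential procedure $\hat\eta$ using $n$ evaluations, there is a signal with $|\eta|\le B$ such that*

$$J_n^\star(\eta)\le C\frac{\sigma^2}{n}\qquad\text{and}\qquad\mathbb E\|\hat\eta-\eta\|^2\ge c\,\frac{\sigma^2\log n}{n}.$$

For fixed $B/\sigma$, Theorems 1 and 2 therefore determine the price of not knowing the signal:

$$\inf_{\hat\eta\text{ sequential}}\ \sup_{|\eta|\le B}\ \frac{\mathbb E\|\hat\eta-\eta\|^2}{J_n^\star(\eta)}\asymp\log n.$$

The price becomes polynomial for non-sequential designs. It also becomes polynomial if the oracle may use arbitrary sets of wavelets instead of trees.

**Theorem 3** *Assume (G). The following hold for large $n$, with $c$ depending also on $B$ and $\sigma$.*

*(i) Every non-sequential procedure satisfies*

$$\sup_{|\eta|\le B}\frac{\mathbb E\|\hat\eta-\eta\|^2}{J_n^\star(\eta)}\ge c\sqrt n.$$

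*(ii) Let $d=1$. Let $J_n^{\rm sp}(\eta)$ be the infimum of $J(\mathbf x,I)$ over all designs of size $n$ and all finite sets $I$ of Haar functions containing the constant. Every sequential procedure satisfies*

$$\sup_{|\eta|\le B}\frac{\mathbb E\|\hat\eta-\eta\|^2}{J_n^{\rm sp}(\eta)}\ge c\sqrt n.$$

**Remark 1** Some dependence on $B$ is unavoidable. Divide $E$ into $m\asymp n$ equal dyadic cubes, with $m\ge2n$. When $\eta=0$, some cube $Q$ stays unvisited with probability at least $1/2$. The risk is then at least of order $B^2/n$ at one of the signals $0$ and $B\mathbf 1_Q$, although both belong to a model with $W(P)\le C$.

### 5.3 Piecewise smooth signals

Let $0<s\le\infty$, $0\le\alpha<d$ and $A\ge2$. Call a cube of level $j$ *regular* if $\eta$ is uniformly within $A2^{-js}$ of an element of $\Pi$ on it. For $s=\infty$ this means equality, and $2s/(2s+d)$ means $1$.

Let $\mathcal C(s,\alpha,A)$ be the class of signals bounded by $A$ that have at most $A2^{j\alpha}$ irregular cubes at each level $j$. For $s\le k+1$ and suitable $A$, it contains the bounded signals that are uniformly $s$-Hölder on the cubes avoiding a singular set, provided this set can be covered by $O(r^{-\alpha})$ balls of radius $r$ for all $r\le1$.

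**Theorem 4** *Under (A) with $B=A$, the algorithm, which uses neither $s$ nor $\alpha$, satisfies*

$$\sup_{\eta\in\mathcal C(s,\alpha,A)}\mathbb E\|\hat\eta_n-\eta\|^2\le C\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+d}}+C\begin{cases}(\log n/n)^{(d-\alpha)/\alpha},&\alpha>d/2,\\ (\log n)^3/n,&\alpha=d/2,\\ \log n/n,&\alpha<d/2.\end{cases}$$

*Under (G), every sequential procedure has maximal risk at least $cn^{-\gamma}$ on this class, where*

$$\gamma=\min\Big\{\frac{2s}{2s+d},\frac{d-\alpha}{\alpha}\Big\}.$$

*Every non-sequential procedure also has maximal risk at least $cn^{-(d-\alpha)/d}$. The constants depend on $d,k,s,\alpha,A,\sigma$.*

The piecewise constant class of [CWN05] is contained in some $\mathcal C(\infty,d-1,A)$. On it we obtain $(\log n/n)^{1/(d-1)}$ for $d\ge3$ and $(\log n)^3/n$ for $d=2$, without the cusp-free condition.

More generally, a singular set of dimension at most $d/2$ has no effect on the exponent. In the plane, signals with edges can thus be learned as fast as smooth signals, up to logarithms.

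### 5.4 A one-dimensional example

Polynomial gains also occur for a single fixed signal.

**Proposition 4** *Assume (G), $d=1$ and $k\ge1$, and consider the Doppler signal $\eta(x)=\sqrt x\sin(1/x)$. The algorithm has risk $O\big((\log n/n)^{(2k+2)/(2k+3)}\big)$. For the equispaced design, $\inf_PJ(\mathbf x,P)$ is at least of order $n^{-2/3}$.*

## 6 Conclusion

For bounded signals and dyadic tree models, the joint optimization of design and model proposed in [CDG12] can be carried out without knowing the signal, at a price of exact order $\log n$. Our model selection step differs from their simulated annealing, whose convergence we do not address.

The constants in the probe were chosen to keep the proofs short and are too large for small experiments. We do not know whether a similar inequality holds for anisotropic partitions, where the direction of each split must also be learned. The exact logarithmic factors in Theorem 4 are not determined here.

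## 7 Appendix

### 7.1 Designs for a fixed tree

**Proof of Proposition 1.** (i) The mean of the estimator belongs to $V_P$, so its squared bias is at least $b(P)$. In the basis $(\Lambda_{Q,m})$, the information matrix is block diagonal with blocks $M_Q$, and the integrated variance is $\sigma^2\sum_Q\operatorname{Tr}M_Q^{-1}$. If $Q$ contains $n_Q$ design points, then

$$\operatorname{Tr}M_Q^{-1}\ge(M_Q^{-1})_{11}\ge\frac1{(M_Q)_{11}}=\frac{|Q|}{n_Q}.\tag{5}$$

The Cauchy–Schwarz inequality gives $\sum_Q|Q|/n_Q\ge W(P)^2/n$.

(ii) Fix $p$ points of $E$ that are unisolvent for $\Pi$, and rescale them to each cell. In $Q$, replicate each of them $r_Q=\lceil n|Q|^{1/2}/(2pW(P))\rceil$ times. This uses at most $n/2+p\,\#P\le n$ evaluations and gives $\operatorname{Tr}M_Q^{-1}=C|Q|/r_Q$. There is no bias, and further points can only decrease the variance.

(iii) The span of $I$ lies in $V_P$, which gives the bias bound. Use the nodal basis $(h_i)$ of this span, and let $\lambda_i$ be the length of the support of $h_i$.

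An affine function with end values $y,y'$ on a cell $Q$ has squared integral $|Q|(y^2+yy'+y'^2)/3\ge|Q|(y^2+y'^2)/6$. The Gram matrix therefore dominates $\operatorname{diag}(\lambda_i/6)$. Since $\sum_ih_i^2\le1$, the information matrix $M$ has trace at most $n$. The variance is thus at least

$$\frac{\sigma^2}{6}\sum_i\frac{\lambda_i}{M_{ii}}\ge\frac{\sigma^2}{6n}\Big(\sum_i\sqrt{\lambda_i}\Big)^2.$$

Each support consists of two cells and each cell lies in a support, so $\sum_i\sqrt{\lambda_i}\ge W(P)/\sqrt2$. □

### 7.2 Analysis of the probe

**Proof of Proposition 2.** For a probability $\nu$ and functions $g_1,\dots,g_r\in L^2(\nu)$, Andréief's identity states that

$$\int\det[g_m(u_i)]^2\,d\nu^{\otimes r}=r!\,\det[\langle g_m,g_{m'}\rangle_\nu].$$

Take $\nu$ uniform on $Q$. Applied to $\psi_1,\dots,\psi_p$, the identity shows that each $w_i^2$ has mean $p!$, so $|w|^2/(p+1)!$ is a density. The Gram determinant of $\eta,\psi_1,\dots,\psi_p$ equals $e(Q)/|Q|$, so a second application gives

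$$\mathbb E\theta^2=\frac{e(Q)}{\bar v|Q|}.\tag{6}$$

We now condition on $u$. Call a batch of test $l$ *wrong* if its mean differs from $\theta$ by at least $2^{-l/2}/4$. By Chebyshev's inequality, this has conditional probability at most $1/64$, given $G$ and all earlier evaluations. Once a test has started, the probability that it takes $r$ batches and that at least half of these $r$ are wrong is therefore at most $2^r64^{-r/2}=4^{-r}$.

There are three kinds of level.

- *Weak levels*, where $2^{-l}\ge4\theta^2$. Positive batches are wrong. The test passes with probability at most $4^{-L}$ and uses at most $4/3$ batches on average.
- *Strong levels*, where $2^{-l}\le\theta^2$. Non-positive batches are wrong. The test fails with probability at most $\sum_{r\ge1}4^{-r}=1/3$.
- At most two intermediate levels.

The variable $G$ reaches a level that is not weak with probability at most $4\theta^2$. Hence

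$$\mathbb P(\text{split}\mid u)\le4\theta^2+4^{-L}\sum_{l\ge0}2^{-l}\le4\theta^2+2^{-L}.$$

If $\theta^2\ge2^{-L}$, the first strong level $l_1$ satisfies $l_1\le L$ and $2^{-l_1}\ge\theta^2/2$. When $G\ge l_1$, either an earlier test passes or test $l_1$ is run. The probability of a split is then at least $\frac23 2^{-l_1}\ge\theta^2/3$. In all cases it is at least $(\theta^2-2^{-L})/3$. Averaging over $u$ and using (6) proves the bounds on $q(Q)$.

Test $l$ is run with probability at most $2^{-l}$. This improves to $2^{-l}3^{-j}$ if it is preceded by $j$ strong levels. Since a test uses at most $L$ batches, the expected number of readings is at most

$$2^{10}\Big(\frac43(L+1)+2L+L\sum_{j\ge0}3^{-j}\Big)\le7\cdot2^{10}L.$$

A reading costs $p+1$ evaluations, and the last instruction of the probe adds at most $L$. □

### 7.3 Convergence of the coupled algorithm

**Proof of Proposition 3.** Let $\mathcal F_i$ be the history before step $i$, and let $T_i$ be the number of probe evaluations in that step. Write $q_i(Q)$ for the conditional probability of a split when $Q$ is drawn. Put $W_i=W(P_i)$, $b_i=b(P_i)$ and $\delta_i=2^{-L_i}$. Then $\sum_i\delta_i\le1$, the sequence $(W_i)$ is non-decreasing, and $(b_i)$ is non-increasing by (3).

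*Number of steps.* Let $K=\min\{i:T_1+\dots+T_i\ge N\}$. Then $P^{(N)}=P_K$, $K\le N$ and $\{i\le K\}\in\mathcal F_i$. Moreover,

$$N>\sum_{i<K}L_i\ge2\log_2(K!)\ge K\log_2K.$$

Distinguishing the cases $K\le\sqrt N$ and $K>\sqrt N$ gives

$$K\le CN/L_N.\tag{7}$$

*Upper bound on the growth.* Put $\kappa=2^{d/2}-1$. Splitting $Q$ increases $W$ by $\kappa|Q|^{1/2}$.

Call a cube *superfluous* if it is contained in a cell of $P$. All other cubes are split in the construction of $P$. Let $U_i$ be the sum of $\kappa|Q|^{1/2}$ over the superfluous cubes split before step $i$. Then

$$U_i\le W_i\le W(P)+U_i.$$

With sums running over the superfluous cells of $P_i$,

$$\begin{aligned}\mathbb E[U_{i+1}^2-U_i^2\mid\mathcal F_i]&=\sum_Q\frac{|Q|^{1/2}}{W_i}\,q_i(Q)\,\kappa|Q|^{1/2}\big(2U_i+\kappa|Q|^{1/2}\big)\\&\le\kappa(2+\kappa)\sum_Q|Q|\,q_i(Q)\\&\le2^d\Big(\frac{4b(P)}{\bar v}+\delta_i\Big).\end{aligned}$$

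The last line uses Proposition 2 and (3). Multiply by $\mathbf 1_{i\le K}$, sum over $i$ and use (7). Since $U_1=0$ and $W(P)\ge1$, we obtain

$$\mathbb EW_{K+1}^2\le2W(P)^2+2\,\mathbb EU_{K+1}^2\le C\Big(W(P)^2+\frac{N\,b(P)}{vL_N}\Big).\tag{8}$$

This proves the required bound on $\mathbb EW(P^{(N)})^2$.

*Lower bound on the growth.* Summing now over all cells of $P_i$,

$$\mathbb E[W_{i+1}^2-W_i^2\mid\mathcal F_i]\ge2\kappa\sum_{Q\in P_i}|Q|\,q_i(Q)\ge\frac{2\kappa}{3}\Big(\frac{b_i}{\bar v}-\delta_i\Big).$$

The same summation over $i\le K$, together with $W_{K+1}\ge1$, gives

$$\mathbb E\sum_{i\le K}b_i\le Cv\,\mathbb EW_{K+1}^2.\tag{9}$$

*Conclusion.* Since $(b_i)$ is non-increasing, $Nb_K\le\sum_{i\le K}T_ib_i$. For $i\le N$ we have $\mathbb E[T_i\mid\mathcal F_i]\le CL_N$. Hence

$$N\,\mathbb Eb_K\le CL_N\,\mathbb E\sum_{i\le K}b_i.$$

Combining this with (9) and (8) finishes the proof. □

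**Proof of Theorem 1.** Let $\beta_{Q,m}=\int\eta\Lambda_{Q,m}$. By orthogonality,

$$\|\hat\eta_n-\eta\|^2=b(P^{(N)})+\sum_{Q\in P^{(N)}}\sum_m(\hat\beta_{Q,m}-\beta_{Q,m})^2.$$

Condition on the first $2N$ evaluations and the draws that led to them. This fixes $P^{(N)}$.

For $t>N$, the partition $P^{(t)}$ refines $P^{(N)}$. On a cell $Q\in P^{(N)}$ we therefore have $1/\xi_{P^{(t)}}\le|Q|^{1/2}W(P^{(t)})$. Given the history before $z_t$ is drawn, the $t$-th summand in (4) has mean $\beta_{Q,m}$, and its second moment is at most

$$v\int\Lambda_{Q,m}^2/\xi_{P^{(t)}}\le v\,|Q|^{1/2}W(P^{(t)}).$$

The centered summands are martingale differences. Summing their variances over $t$, $m$ and $Q$ gives

$$\mathbb E\|\hat\eta_n-\eta\|^2\le\mathbb E\,b(P^{(N)})+\frac{pv}{N}\,\mathbb E\,W(P^{(2N)})^2.$$

Proposition 3, applied at $N$ and at $2N$, proves the first assertion. The others follow from Proposition 1(i) and (iii). □

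### 7.4 Necessity of the logarithm

The next lemma expresses that evaluations spent on one signal size cannot serve many other sizes.

**Lemma 1** *Let $(S_t)$ be a standard Gaussian random walk with respect to some filtration, and let $\tau\ge0$ be a bounded stopping time. Put $Z_r=2^{-r/2}S_{2^r}$ and $H_r=2^r\,\mathbb E[e^{Z_r}\mathbf 1_{\tau>2^r}]$. Then $\sum_{r\ge0}H_r\le C_0\,\mathbb E\tau$ for an absolute constant $C_0$.*

**Proof.** Given the past at time $2^r$, the mean of $e^{Z_{r+1}}$ is $e^{1/4+Z_r/\sqrt2}$. There is a constant $C_1$ such that $2e^{1/4+z/\sqrt2}\le\frac12e^z+C_1$ for all real $z$. Since $\{\tau>2^{r+1}\}\subset\{\tau>2^r\}$,

$$H_{r+1}\le\tfrac12H_r+C_12^r\,\mathbb P(\tau>2^r).$$

Also $H_0\le\sqrt e\,\mathbb P(\tau\ge1)$ and $\sum_r2^r\mathbf 1_{\tau>2^r}\le2\tau$. Only finitely many $H_r$ are non-zero, so summing over $r$ proves the lemma. □

**Proof of Theorem 2.** By scaling, take $\sigma=1$. Put $\rho^2=\varepsilon\log n/n$, where $\varepsilon>0$ is a small absolute constant. Let $m=2^{jd}$ be the largest power of $2^d$ not exceeding $n^{1/4}$.

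Call the $m$ cubes of level $j$ *blocks*, and the cubes of level $3j$ *sites*. Each block contains $m^2$ sites of volume $m^{-3}$. Define

$$s_r=\rho^2m^32^r,\qquad\mu_r=s_r/m^2,\qquad R=\{r\in\mathbb N:100\le s_r\le\sqrt m\}.$$

Since $\rho^2m^3\to0$, for large $n$ we have $\#R\ge(\log n)/8$. For $r\in R$ we also have $2^{-r/2}\le B$ and $\mu_r\le1/2$.

*The prior.* Draw a block $D$ and an index $r\in R$ uniformly. Make each site of $D$ active independently with probability $\mu_r$. Let $\eta$ equal $2^{-r/2}$ on the active sites and zero elsewhere.

Call $\eta$ *typical* if the number of active sites lies in $[s_r/2,2s_r]$. By Chebyshev's inequality this has probability at least $0.96$. A typical signal satisfies $\|\eta\|^2\ge\rho^2/2$.

*The oracle.* For a typical signal, build $P$ by splitting the strict ancestors of the active sites. There is at most one of them at each level up to $j$, and there are at most $2\sqrt m$ at each deeper level. Thus $\eta\in V_P$, $\#P=o(n)$ and

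$$W(P)\le1+\kappa\sum_{l\ge0}2^{-ld/2}+2\sqrt m\,\kappa\sum_{l>j}2^{-ld/2}=3+2^{d/2}.$$

Proposition 1(ii) gives $J_n^\star(\eta)\le C/n$. The same bound holds for $\eta=0$.

*The divergence.* Let $\mathbb P_0$ be the law of the experiment for $\eta=0$. Let $\mathbb P_{D,r}$ be its law under the prior given $(D,r)$, and $\bar{\mathbb P}$ its law under the whole prior.

Under $\mathbb P_0$, attach an independent Gaussian walk $S^a$ to each site $a$. Its increments are the successive evaluations made in that site. Let $\tau_a$ be the number of these evaluations. It is a stopping time for the filtration of $S^a$ enlarged by all other walks and the auxiliary draws, and $\sum_a\tau_a=n$.

With $X_t^a=\exp(2^{-r/2}S_t^a-2^{-r}t/2)$, we have

$$\frac{d\mathbb P_{D,r}}{d\mathbb P_0}=\prod_{a\subset D}\big(1-\mu_r+\mu_rX^a_{\tau_a}\big)\ge\prod_{a\subset D}\big(1+\mu_r(\ell_a-1)\big),\qquad\ell_a=X^a_{\tau_a}\mathbf 1_{\tau_a\le2^r}.$$

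Let $H_r^a$ be the quantity of Lemma 1 for site $a$. Optional stopping at $\min(\tau_a,2^r)$ gives

$$\mathbb E_0(1-\ell_a)=\mathbb E_0\big[X^a_{2^r}\mathbf 1_{\tau_a>2^r}\big]\le2^{-r}H_r^a,\qquad\mathbb E_0(\ell_a-1)^2\le1+\mathbb E_0(X^a_{2^r})^2\le4.$$

Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{D,r})\le\rho^2m\sum_{a\subset D}H_r^a+\frac4m.$$

Average over $D$ and $r$. Convexity of the divergence and Lemma 1 yield

$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le\frac{C_0\rho^2n}{\#R}+\frac4m\le8C_0\varepsilon+\frac4m\le\frac18$$

for small $\varepsilon$ and large $n$. By Pinsker's inequality, the total variation distance is at most $1/4$.

*The risk.* Let $\Omega=\{\|\hat\eta\|^2\le\rho^2/8\}$. If $\mathbb P_0(\Omega)\le1/2$, the risk at zero is at least $\rho^2/16$.

Otherwise $\bar{\mathbb P}(\Omega)\ge1/4$. With probability at least $1/5$, the signal is then typical and $\Omega$ occurs. On that event $\|\hat\eta-\eta\|^2\ge\rho^2/8$, so some typical signal has risk at least $\rho^2/40$. □

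### 7.5 Polynomial lower bounds

We use a standard Assouad-type argument; see [ACD13] for its use with adaptive sampling.

**Lemma 2** *Assume (G). Let $Q_1,\dots,Q_m$ be disjoint cubes of volume $\lambda$, and let $|g_a|=\mathbf 1_{Q_a}$. Draw $\eta=h\sum_a\omega_ag_a$, where the $\omega_a$ are independent Bernoulli variables with parameter $\mu\le1/2$. If a procedure makes on average at most $n_0$ evaluations in $\bigcup_aQ_a$, its Bayes risk is at least*

$$\frac{\mu m\lambda h^2}{8}\exp\Big(-\frac{n_0h^2}{m\sigma^2}\Big).$$

**Proof.** Let $\tau_a$ count the evaluations in $Q_a$. Let $\Delta_a$ be the divergence of the law given $\omega_a=0$ from the law given $\omega_a=1$. Convexity and the chain rule give

$$\Delta_a\le\frac{h^2}{2\sigma^2}\mathbb E[\tau_a\mid\omega_a=0]\le\frac{h^2}{\sigma^2}\mathbb E\tau_a.$$

The two error probabilities of any test of $\omega_a$ sum to at least $e^{-\Delta_a}/2$, by the Bretagnolle–Huber inequality [T09, Chapter 2].

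Apply this to the test that selects the nearer of $0$ and $hg_a$ to $\hat\eta$ in $L^2(Q_a)$. An error costs at least $\lambda h^2/4$, so the Bayes risk on $Q_a$ is at least $\mu\lambda h^2e^{-\Delta_a}/8$. Sum over $a$ and use Jensen's inequality. □

**Proof of Theorem 3.** (i) Take $m=2^{jd}\asymp\sqrt n$. Some cube of level $j$ receives on average at most $n/m$ evaluations, whatever the signal. Apply Lemma 2 to its $m$ subcubes of level $2j$, with $g_a=\mathbf 1_{Q_a}$, $h=B$ and $\mu=1/2$. The Bayes risk is at least $c/\sqrt n$.

All these signals belong to one model with $\#P=o(n)$ and $W(P)\le2+2^{d/2}$. By Proposition 1(ii), they satisfy $J_n^\star\le C\sigma^2/n$.

(ii) Take a power of two $m\in[n,2n)$. Let the $g_a$ be the $m$ Haar functions with supports of length $1/m$, normalized to have modulus one. Lemma 2 with $h=B$ and $\mu=m^{-1/2}$ gives a Bayes risk of at least $c/\sqrt n$.

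The number $S=\sum_a\omega_a$ satisfies $\mathbb ES^2\le2m$. If $1\le S\le n/2$, let the oracle use the constant and the active functions, with $\lfloor n/(2S)\rfloor$ points in each half of each active support. The information matrix of these points is diagonal, and

$$J_n^{\rm sp}\le\frac{2\sigma^2}{n}\Big(1+\frac{S^2}{m}\Big).$$

In the remaining cases, the constant model gives $J_n^{\rm sp}\le\sigma^2/n+4B^2\mathbf 1_{S>n/2}$. Since $\mathbb P(S>n/2)\le16/n$, the prior mean of $J_n^{\rm sp}$ is $O(1/n)$. The supremum of the ratio is at least the ratio of the prior means. □

### 7.6 Rates of convergence

**Proof of Theorem 4.** *Upper bound.* Put $\epsilon=\log n/n$. Let $j_0$ be the smallest integer with $2^{j_0(2s+d)}\ge1/\epsilon$, or $j_0=0$ if $s=\infty$. Let $j_1$ be the smallest integer with $2^{j_1\max(\alpha,d/2)}\ge1/\epsilon$.

Start from the uniform partition of level $j_0$, and keep splitting the irregular cells of level less than $j_1$. The resulting partition satisfies

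$$b(P)\le C\epsilon^{2s/(2s+d)}+C2^{-j_1(d-\alpha)},\qquad W(P)\le2^{j_0d/2}+\kappa A\sum_{j<j_1}2^{j(\alpha-d/2)}.$$

The last sum is $O(2^{j_1(\alpha-d/2)})$, $O(\log n)$ or $O(1)$ in the three cases. Theorem 1 gives the result.

*Lower bounds.* We apply Lemma 2 with $g_a=\mathbf 1_{Q_a}$ and $\mu=1/2$.

First use all cubes of level $j$ and $h=2^{-js}$, where $2^{j(2s+d)}\asymp n$. Every cube is regular for these signals, and we obtain $cn^{-2s/(2s+d)}$. For $s=\infty$, take $j=0$ and $h=n^{-1/2}$.

Next select $\lceil2^{l\alpha}\rceil$ cubes at each level $l\le j$, among the children of those selected at the previous level. Use the selected cubes of level $j$, with $h=1$. Only selected cubes can be irregular, so these signals belong to the class. For $\alpha>0$, the choice $2^{j\alpha}\asymp n$ gives the bound $c2^{-j(d-\alpha)}\asymp n^{-(d-\alpha)/\alpha}$.

For a non-sequential design, make the selections uniformly at random. All cubes of level $j$ are then equally likely to be selected. Hence some selection receives on average at most $n\lceil2^{j\alpha}\rceil2^{-jd}$ evaluations. The choice $2^{jd}\asymp n$ gives $cn^{-(d-\alpha)/d}$. □

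**Proof of Proposition 4.** Put $s=k+1$ and let $0<h\le1/2$. On $[2^{-l-1},2^{-l})$ we have $|\eta^{(s)}|\le C2^{2ls-l/2}$. Divide this interval into dyadic cells of the largest length not exceeding $h2^{-2l+l/(2s)}$.

Taylor's formula gives a uniform error of at most $Ch^s$ on these cells, and they contribute at most $Ch^{-1/2}2^{-l/(4s)}$ to $W$. Finish with one cell $[0,2^{-l})$ as soon as $2^{-l}\le h^s$. Then $b(P)\le Ch^{2s}$ and $W(P)^2\le C/h$. Theorem 1 with $h\asymp(\log n/n)^{1/(2s+1)}$ proves the first claim.

For the second claim, let $P$ have $m$ cells. Group the periods of $\sin(1/x)$, starting from the right, into consecutive groups of $k+1$. Among the groups of rank $m$ to $3m-1$, at least $m$ have no breakpoint in their interior.

On such a group, a polynomial of degree at most $k$ does not change sign during some full period. Its squared error is therefore at least the integral of $\eta^2$ over one half-period, which is at least $cm^{-3}$. Thus $b(P)\ge cm^{-2}$.

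For the equispaced design, $2\le n_Q\le n|Q|+1$, so (5) bounds the variance below by $\sigma^2m/(2n)$. Minimizing $cm^{-2}+\sigma^2m/(2n)$ over $m$ gives the order $n^{-2/3}$. □

## References

[ACD13] Arias-Castro E., Candès E. J. and Davenport M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59, 472–481.

[B13] Bull A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Annals of Statistics*, 41, 41–62.

[BCDDT05] Binev P., Cohen A., Dahmen W., DeVore R. and Temlyakov V. (2005). Universal algorithms for learning theory. Part I: piecewise constant functions. *Journal of Machine Learning Research*, 6, 1297–1321.

[BD04] Binev P. and DeVore R. (2004). Fast computation in adaptive tree approximation. *Numerische Mathematik*, 97, 193–217.

[CDG12] Cohen S., Déjean S. and Gadat S. (2012). Adaptive sequential design for regression on multi-resolution bases. *Statistics and Computing*, 22, 753–772.

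[CWN05] Castro R., Willett R. and Nowak R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems*, 18. Long version: Technical Report ECE-05-3, University of Wisconsin–Madison.

[D97] Donoho D. L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*, 25, 1870–1911.

[DJ94] Donoho D. L. and Johnstone I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 425–455.

[DWH22] Dereziński M., Warmuth M. K. and Hsu D. (2022). Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23.

[G14] Goldreich O. (2014). On multiple input problems in property testing. *Proceedings of APPROX/RANDOM 2014*.

[GTZ18] Goetz J., Tewari A. and Zimmerman P. (2018). Active learning for non-parametric regression using purely random trees. *Advances in Neural Information Processing Systems*, 31.

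[HM03] Hall P. and Molchanov I. (2003). Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Annals of Statistics*, 31, 921–941.

[JHR16] Jamieson K., Haas D. and Recht B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

[K99] Korostelev A. (1999). On minimax rates of convergence in image models under sequential design. *Statistics & Probability Letters*, 43, 369–375.

[PMN21] Panknin D., Müller K.-R. and Nakajima S. (2021). Optimal sampling density for nonparametric regression. arXiv:2105.11990.

[RG15] Rhee C.-H. and Glynn P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 1026–1043.

[T09] Tsybakov A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
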